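# On the classes of ellipsoids that admit an exact S-lemma with many constraints and their connection to the Hurwitz problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Beck showed that the S-procedure finds the smallest ball enclosing a full-dimensional intersection of at most $n$ balls in $\mathbb R^n$. We ask how far the balls can be replaced by ellipsoids whose matrices range over a linear space $\mathcal L$ containing the identity. We prove that the S-procedure is exact for all full-dimensional intersections of $p$ such ellipsoids if and only if the smallest eigenvalue of every matrix in $\mathcal L$ has multiplicity at least $p$. Otherwise it can overestimate the radius by an arbitrarily large factor. For $n/2<p\le n$, only balls qualify. For $n/3<p\le n/2$, the largest possible dimension of $\mathcal L$ is exactly $r+2$, where $r$ is maximal such that a real sums-of-squares formula of size $[r,p,n-p]$ exists. For $3\le p=o(n^{1/4})$, it is $(1+o(1))\,n^2/(8\lceil p/4\rceil^2)$, and quaternionic Hermitian matrices are asymptotically optimal.

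**Keywords** Outer approximation problems · Convexity of quadratic mappings · S-lemma · Semidefinite relaxation · Radon–Hurwitz numbers

## 1 Introduction

A standard way to enclose an intersection of ellipsoids is to add up their defining inequalities with nonnegative weights. Let

$$f_i(x)=x^TA_ix+2b_i^Tx+c_i,\qquad M_i=\begin{pmatrix}A_i&b_i\\ b_i^T&c_i\end{pmatrix},\qquad i=0,\dots,p,\tag{1}$$

and, when $A_i\succ0$, let $\mathcal E_i=\{x\in\mathbb R^n:f_i(x)\le0\}$. The *S-procedure* certifies the inclusion $\bigcap_{i=1}^p\mathcal E_i\subseteq\mathcal E_0$ by a solution of the linear matrix inequality (LMI)

$$M_0-\sum_{i=1}^p\lambda_iM_i\preceq0,\qquad \lambda\ge0.\tag{2}$$

Equivalently, $f_0\le\sum_i\lambda_if_i$ on $\mathbb R^n$. We always assume that the intersection has a nonempty interior. For $p=1$ every valid inclusion then has such a certificate, by the S-lemma. For $p=2$ this is no longer true.

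Beck [2] asked for structured classes of ellipsoids that behave better. He proved that (2) is exact for $p\le n-1$ balls, and thereby reduced the search for the smallest enclosing ball to a convex quadratic program. He later extended this to $p\le n$ [4]. With an unrestricted number of balls the problem is NP-hard [22].

Other good classes are known. Matrices of the form $I_q\otimes A$ allow $q$ constraints [3,4,20], complex Hermitian matrices allow two [5], and quaternionic Hermitian matrices allow four [1,9]. In each case the admissible matrices form a linear space, while the centers and sizes of the ellipsoids are free. After a change of variables the space contains $I$. This suggests the following question.

**Main problem (largest classes with an exact S-lemma):** Which linear spaces $\mathcal L\ni I$ of symmetric $n\times n$ matrices have the property that (2) certifies every valid inclusion with $A_0,\dots,A_p\in\mathcal L$? What is the largest dimension $D(n,p)$ of such a space?

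We answer the first question in Sect. 3. The property holds if and only if the smallest eigenvalue of every matrix in $\mathcal L$ has multiplicity at least $p$. The proof rests on a convexity theorem for quadratic mappings (Sect. 2), which contains the convexity theorem of [2] and Polyak's theorem on two nonhomogeneous quadratics [16].

The second question is studied in Sect. 4. Let $\rho(a,b)$ be the largest $r$ for which there is an identity

$$(y_1^2+\dots+y_r^2)(x_1^2+\dots+x_a^2)=z_1^2+\dots+z_b^2\tag{3}$$

with real bilinear forms $z_j(x,y)$. Such an identity is called a formula of size $[r,a,b]$, and finding $\rho(a,b)$ is the classical Hurwitz problem [17]. We prove that

$$D(n,p)=\begin{cases}1,& n/2<p\le n,\\[2pt] 2+\rho(p,n-p),& n/3<p\le n/2,\\[2pt] (1+o(1))\,\dfrac{n^2}{8\lceil p/4\rceil^2},& 3\le p=o(n^{1/4}).\end{cases}\tag{4}$$

Thus for $p>n/2$ Beck's class of balls cannot be enlarged at all. At $p=n/2$ it can be enlarged to dimension at most $2\log_2n+2$. This bound is attained when $n\ge16$ is a power of $16$, by spaces that have none of the structures listed above. For $n/3<p\le n/2$, finding the best extension of Beck's theorem is equivalent to the Hurwitz problem with the corresponding parameters. In the remaining range we give upper and lower bounds, which do not match in general. Our negative results concern the certificate (2), and make no claim about other relaxations.

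*Notation.* $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, and $\mathbb S^{n-1}$ is the unit sphere of $\mathbb R^n$. We write $A\succeq0$ ($A\succ0$) if $A$ is positive semidefinite (definite). A square matrix is *scalar* if it is a real multiple of $I$. A possibly rectangular matrix $B$ is *conformal* if $B^TB$ is scalar; this includes $B=0$. Constants in $O(\cdot)$ are absolute.

## 2 A class of quadratic mappings with a convex image

### 2.1 The multiplicity of a space of matrices

A *shape space* is a linear subspace $\mathcal L\subseteq\mathcal S^n$ that contains a positive definite matrix. Its *multiplicity* is

$$\mu(\mathcal L)=\min\{\dim\ker H:\ H\in\mathcal L,\ H\succeq0,\ H\text{ singular}\}.$$

The choice $H=0$ is allowed, so $1\le\mu(\mathcal L)\le n$. The multiplicity is unchanged by a congruence $\mathcal L\mapsto T^T\mathcal LT$ with $T$ invertible.

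If $I\in\mathcal L$, the matrices $H$ in the definition are exactly the matrices $A-\lambda_{\min}(A)I$ with $A\in\mathcal L$. Hence $\mu(\mathcal L)$ is the least multiplicity of $\lambda_{\min}(A)$ over $A\in\mathcal L$. Applying this to $A$ and $-A$ for a nonscalar $A$, we obtain

$$\mu(\mathcal L)=n\ \text{ if }\dim\mathcal L=1,\qquad \mu(\mathcal L)\le n/2\ \text{ otherwise}.\tag{5}$$

### 2.2 Convexity and semidefinite representation of the image

Kernel dimensions have appeared before in sufficient conditions for exactness. Jeyakumar and Li [11] use one for trust region problems with linear constraints. Wang and Kılınç-Karzan [20] use one when the set of convex Lagrange multipliers is polyhedral, and treat Kronecker products without that assumption. In [21] they give criteria for convex hull exactness of an individual instance.

Our argument is topological. It follows an idea of Gutkin, Jonckheere and Karow [8], who derived convexity of joint numerical ranges from continuously varying extreme eigenspaces. Here the multiplicity need not be constant. We obtain continuity by perturbing the linear terms, so that a whole family of trust region problems avoids the "hard case" of [14].

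**Theorem 2.1** *Let $\mathcal L\subseteq\mathcal S^n$ be a shape space and let $1\le p\le\min\{\mu(\mathcal L),n-1\}$. Let $F=(f_0,\dots,f_p)$ be given by (1) with $A_0,\dots,A_p\in\mathcal L$, and suppose that some linear combination of the $A_i$ is positive definite. Then $F(\mathbb R^n)$ is closed and equals the convex set*

$$\mathcal W=\{(\operatorname{Tr}M_0U,\dots,\operatorname{Tr}M_pU):\ U\in\mathcal S^{n+1},\ U\succeq0,\ U_{n+1,n+1}=1\}.\tag{6}$$

*Proof* The statement is invariant under invertible affine changes of coordinates in $\mathbb R^n$ and $\mathbb R^{p+1}$. We may therefore assume that $f_0(x)=\|x\|^2$ and $I\in\mathcal L$. Then $F$ is proper, so its image is closed. Rank-one matrices $U$ show that $F(\mathbb R^n)\subseteq\mathcal W$.

Let $w\in\mathcal W$ be given by $U=\begin{pmatrix}X&\bar x\\ \bar x^T&1\end{pmatrix}$. If $w_0=\operatorname{Tr}X=0$, then $X=0$, $\bar x=0$ and $w=F(0)$. Otherwise, after rescaling and subtracting constants, we may assume that $w=(1,0,\dots,0)$. In particular $\|\bar x\|\le1$.

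We must show that $G=(f_1,\dots,f_p)$ has a zero on $\mathbb S^{n-1}$. Suppose instead that
$$\delta=\min_{x\in\mathbb S^{n-1}}\|G(x)\|>0.$$

**(perturbation)** For $\xi\in\mathbb S^{p-1}$ put $A(\xi)=\sum_{i=1}^p\xi_iA_i$ and $b(\xi)=\sum_{i=1}^p\xi_ib_i$. Consider the semialgebraic set

$$\{(\xi,h)\in\mathbb S^{p-1}\times\mathbb R^n:\ b(\xi)+h\in\operatorname{range}(A(\xi)-\lambda_{\min}(A(\xi))I)\}.$$

Its fiber over each $\xi$ is an affine space of dimension at most $n-\mu(\mathcal L)$. By the fiber dimension theorem for semialgebraic sets [18, Ch. 4], the set and its projection to the $h$-space have dimension at most
$$(p-1)+(n-\mu(\mathcal L))\le n-1.$$
Fix $h$ outside this projection with $\|h\|<\delta/4$.

**(a continuous family of minimizers)** For every $\xi$, the vector $b(\xi)+h$ has a nonzero component in the eigenspace of $\lambda_{\min}(A(\xi))$. As $\sigma$ increases from $-\infty$ to $\lambda_{\min}(A(\xi))$, the norm of
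$$v=-(A(\xi)-\sigma I)^{-1}(b(\xi)+h)$$
therefore runs from $0$ to $\infty$. Choose $\sigma$ with $\|v\|=1$, and write $v=v(\xi)$. Completing the square gives, for all $x\in\mathbb R^n$,

$$\xi^T(G(x)-G(v))+2h^T(x-v)-\sigma(\|x\|^2-1)=(x-v)^T(A(\xi)-\sigma I)(x-v).\tag{7}$$

Since $A(\xi)-\sigma I\succ0$, the point $v(\xi)$ is the unique minimizer of $\xi^TG(x)+2h^Tx$ on $\mathbb S^{n-1}$. Uniqueness and compactness imply that $v:\mathbb S^{p-1}\to\mathbb S^{n-1}$ is continuous.

The matrix of the quadratic function in (7) is positive semidefinite, so its inner product with $U$ is nonnegative. As $w=(1,0,\dots,0)$, this says

$$\xi^TG(v(\xi))\le2h^T(\bar x-v(\xi))\le4\|h\|<\delta\qquad\text{for all }\xi\in\mathbb S^{p-1}.\tag{8}$$

**(a fixed point)** Since $p-1<n-1$, the map $v$ is null-homotopic. It therefore extends to a continuous map from the closed unit ball of $\mathbb R^p$ to $\mathbb S^{n-1}$. By Brouwer's theorem, the map
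$$\xi\mapsto G(v(\xi))/\|G(v(\xi))\|$$
has a fixed point. This point lies on $\mathbb S^{p-1}$ and satisfies $\xi^TG(v(\xi))=\|G(v(\xi))\|\ge\delta$, contradicting (8). □

**Corollary 2.1** *Under the assumptions of Theorem 2.1, the problem of maximizing $f_0(x)$ subject to $l_i\le f_i(x)\le u_i$, $i=1,\dots,p$, has the same value as its semidefinite relaxation.*

*Proof* The two problems maximize $t_0$ subject to $l_i\le t_i\le u_i$, over $t\in F(\mathbb R^n)$ and $t\in\mathcal W$ respectively. □

The bound on $p$ in Theorem 2.1 is sharp for every shape space. To see this, assume $I\in\mathcal L$. For $p=n$, the image of $(\|x\|^2,x_1,\dots,x_n)$ is a paraboloid, which is not convex [2]. For $p=\mu(\mathcal L)+1$, take $H\succeq0$ in $\mathcal L$ whose kernel has an orthonormal basis $u_1,\dots,u_{p-1}$. The image of $(\|x\|^2,x^THx,u_1^Tx,\dots,u_{p-1}^Tx)$ meets the hyperplane $t_1=0$ in a paraboloid.

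## 3 Enclosing an intersection of ellipsoids with prescribed shapes

Call an ellipsoid an *$\mathcal L$-ellipsoid* if its matrix belongs to $\mathcal L$. Given $\mathcal E_1,\dots,\mathcal E_p$, let $r_*$ be the radius of the smallest ball containing their intersection. Let $r_S\ge r_*$ be the infimum of the radii of the balls $\mathcal E_0$ for which (2) is solvable. For balls, $r_S$ is the radius computed in [2]. For ellipsoids it is the radius of the relaxed Chebyshev center [6].

**Theorem 3.1** *Let $\mathcal L\subseteq\mathcal S^n$ be a linear space containing $I$, and let $p\ge1$. Let $\mathcal E_1,\dots,\mathcal E_p$ range over all $\mathcal L$-ellipsoids whose intersection $\Omega$ has a nonempty interior. The following statements are equivalent:*

*(i) $p\le\mu(\mathcal L)$.*

*(ii) The LMI (2) is solvable whenever $\mathcal E_0$ is an $\mathcal L$-ellipsoid containing $\Omega$.*

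*(iii) $r_S=r_*$ always holds.*

*(iv) The ratio $r_S/r_*$ is bounded.*

*Proof* (i) ⇒ (ii). Let
$$K=\{t\in\mathbb R^{p+1}:t_0>0,\ t_1<0,\dots,t_p<0\}.$$
The inclusion $\Omega\subseteq\mathcal E_0$ implies $F(\mathbb R^n)\cap K=\emptyset$. We claim that also $\mathcal W\cap K=\emptyset$. For $p\le n-1$ this follows from Theorem 2.1.

For $p=n$, (5) gives $\mathcal L=\mathbb RI$. This case is known [4], and we include the short argument. Scale the functions so that $A_i=I$. A point of $\mathcal W\cap K$ would have coordinates $\tau+2b_i^Tx+c_i$ with $\tau\ge\|x\|^2$. The $n$ equations $s+2b_i^Td=0$, $1\le i\le n$, have a nonzero solution $(d,s)$, and necessarily $d\ne0$. Choose its sign so that $s+2b_0^Td\ge0$. Moving $(x,\tau)$ in this direction until $\tau=\|x\|^2$ produces a point of $F(\mathbb R^n)\cap K$, which is impossible.

Separating the convex set $\mathcal W$ from the open cone $K$, we obtain $\lambda_0,\dots,\lambda_p\ge0$, not all zero, such that $\lambda_0f_0\le\sum_{i=1}^p\lambda_if_i$ on $\mathbb R^n$. At an interior point of $\Omega$ all of $f_1,\dots,f_p$ are negative, so $\lambda_0>0$. Dividing by $\lambda_0$ gives (2).

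(ii) ⇒ (iii) ⇒ (iv). These are immediate, since balls are $\mathcal L$-ellipsoids.

(iv) ⇒ (i). Suppose that $p>\mu(\mathcal L)$. Choose $H\succeq0$ in $\mathcal L$ with kernel $V$ of dimension $\mu(\mathcal L)$. Let $u_1,\dots,u_p$ list, with repetitions if needed, the vertices of a full-dimensional simplex in $V$ centered at the origin. For $t>0$ put

$$f_i(x)=x^T(I+tH)x+2t\,u_i^Tx-1,\qquad i=1,\dots,p.$$

Then $\Omega=\{x:\|x\|^2+t\varphi(x)\le1\}$, where $\varphi(x)=x^THx+2\max_iu_i^Tx$. The origin is an interior point of $\Omega$. The function $\varphi$ is continuous and positive away from the origin, so $r_*\to0$ as $t\to\infty$.

On the other hand, suppose that $\|x-y\|^2-r^2\le\sum_i\lambda_if_i(x)$ for all $x$. Comparing the quadratic terms on $V$ gives $\sum_i\lambda_i\ge1$. Setting $x=0$ gives $r^2\ge\|y\|^2+\sum_i\lambda_i\ge1$. Thus $r_S\ge1$ for every $t$, and (iv) fails. □

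## 4 The largest spaces admitting an exact S-lemma

By Theorem 3.1, for $1\le p\le n$,

$$D(n,p)=\max\{\dim\mathcal L:\ \mathcal L\subseteq\mathcal S^n\text{ a shape space},\ \mu(\mathcal L)\ge p\}.$$

Friedland and Loewy [7] found the dimension that forces *some* nonzero matrix of a space to have a multiple extreme eigenvalue. Here *every* matrix must have one. Clifford algebras and sums of squares have been used before to study matrix descriptions of quadrics [13,15]. The block form derived below resembles the matrix realizations of homogeneous cones due to Vinberg [19] and Ishi [10].

### 4.1 Reduction to a block form

We first simplify a shape space by a limit of congruences. Given an orthogonal decomposition $\mathbb R^n=V\oplus W$, define

$$\operatorname{gr}\mathcal L=\left\{\begin{pmatrix}A_{VV}&A'_{VW}\\ A'_{WV}&A''_{WW}\end{pmatrix}:\ A,A',A''\in\mathcal L,\ A'_{VV}=0,\ A''_{VV}=0,\ A''_{WV}=0\right\}.$$

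The three blocks of a matrix in $\operatorname{gr}\mathcal L$ can be chosen independently of each other.

**Lemma 4.1** *We have $\dim\operatorname{gr}\mathcal L=\dim\mathcal L$. If both spaces are shape spaces, then $\mu(\operatorname{gr}\mathcal L)\ge\mu(\mathcal L)$.*

*Proof* The first claim follows by applying the rank–nullity theorem twice.

Put $T_t=\operatorname{diag}(I_V,tI_W)$. The matrix in the definition is the limit of $T_t(A+t^{-1}A'+t^{-2}A'')T_t$ as $t\to0$. Let $Q,H\in\operatorname{gr}\mathcal L$, with $Q\succ0$ and with $H\succeq0$ singular. Choose $Q_t,H_t\in T_t\mathcal LT_t$ converging to them. For small $t>0$, the smallest eigenvalue of $Q_t^{-1/2}H_tQ_t^{-1/2}$ has multiplicity at least $\mu(\mathcal L)$. By continuity of the eigenvalues, the same holds for $Q^{-1/2}HQ^{-1/2}$, whose smallest eigenvalue is zero. □

**Lemma 4.2** *For every shape space $\mathcal L\subseteq\mathcal S^n$ there are an orthogonal decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_k$, with dimensions $\mu(\mathcal L)=e_1\le\dots\le e_k$, and linear spaces $Y_{ij}$ of maps $V_i\to V_j$ for $i<j$, with the following properties. Let $\mathcal G_i$ be the space of all symmetric matrices on $V_i\oplus\dots\oplus V_k$ whose diagonal blocks are scalar and whose blocks below the diagonal belong to the corresponding spaces $Y_{jl}$. Then*

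*(i) $\dim\mathcal L=k+\sum_{i<j}\dim Y_{ij}$;*

*(ii) $\mu(\mathcal G_i)\ge e_i$ for every $i$;*

*(iii) every element of $\bigoplus_{j>i}Y_{ij}$, viewed as a map $V_i\to\bigoplus_{j>i}V_j$, is conformal.*

*Proof* We construct the $V_i$ one at a time. After $i$ steps we have a decomposition $V_1\oplus\dots\oplus V_i\oplus W$ and a space $\mathcal G\ni I$ such that:

- $\dim\mathcal G=\dim\mathcal L$, and $\mathcal G$ is the direct sum of its blocks, a block and its transpose being counted together;
- the first $i$ diagonal blocks of $\mathcal G$ consist of the scalar matrices;
- for $j\le i$, the part $\mathcal G_j$ of $\mathcal G$ on $V_j\oplus\dots\oplus V_i\oplus W$ has multiplicity at least $e_j$.

For $i=0$ we take a space congruent to $\mathcal L$ that contains $I$.

Let $\mathcal M$ be the diagonal block of $\mathcal G$ on $W$. Choose $H\succeq0$ in $\mathcal M$ whose kernel $V_{i+1}\subseteq W$ has dimension $e_{i+1}=\mu(\mathcal M)$. If $i\ge1$, then $\operatorname{diag}(I,H)\in\mathcal G_i$, and so $e_{i+1}\ge e_i$. If $V_{i+1}=W$, then $\mathcal M=\mathbb RI$ by (5), and the construction stops.

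Otherwise write $W=V_{i+1}\oplus W'$. Replace $\mathcal G$ by $\operatorname{gr}\mathcal G$, taken with respect to $(V_1\oplus\dots\oplus V_{i+1})\oplus W'$. This operation acts on each block of $\mathcal G$ separately. It therefore replaces $\mathcal G_j$ by $\operatorname{gr}\mathcal G_j$ and $\mathcal M$ by $\operatorname{gr}\mathcal M$, and the new space is the direct sum of its blocks in the refined decomposition.

The space $\operatorname{gr}\mathcal M$ contains the positive definite matrix $\operatorname{diag}(I,H|_{W'})$. Hence Lemma 4.1 applies, and gives $\mu(\operatorname{gr}\mathcal G_j)\ge e_j$ and $\mu(\operatorname{gr}\mathcal M)\ge e_{i+1}$.

If the block on $V_{i+1}$ contained a nonscalar matrix, it would contain a singular $P\succeq0$ with $P\ne0$. Then $\operatorname{diag}(P,H|_{W'})\in\operatorname{gr}\mathcal M$ would have a nonzero kernel of dimension less than $e_{i+1}$, which is impossible. A congruence on $W'$ that turns $H|_{W'}$ into $I$ completes the step. This proves (i) and (ii).

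For (iii), let $B$ be such a map and put $s=\lambda_{\max}(B^TB)$. The matrix $\begin{pmatrix}sI&B^T\\ B&I\end{pmatrix}\in\mathcal G_i$ is positive semidefinite and singular. Its kernel has the same dimension as that of $sI-B^TB$. By (ii), $B^TB=sI$. □

### 4.2 Many constraints: the Hurwitz problem

On a linear space of conformal $b\times a$ matrices we use the inner product $\langle B,B'\rangle=\operatorname{Tr}(B^TB')/a$. Polarization gives

$$B^TB'+B'^TB=2\langle B,B'\rangle I.\tag{9}$$

An orthonormal basis $B_1,\dots,B_r$ thus gives a formula (3) with $z=\sum_iy_iB_ix$, and every formula arises in this way. So $\rho(a,b)$ is the largest dimension of a linear space of conformal $b\times a$ matrices. It is nonincreasing in $a$, nondecreasing in $b$, at most $b$, and zero for $b<a$.

We write $\rho(a)=\rho(a,a)$. The Hurwitz–Radon theorem [17] states that

$$\rho(a)=8s+2^t\quad\text{if }a=2^{4s+t}a',\ \ a'\text{ odd},\ \ 0\le t\le3.\tag{10}$$

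In particular $\rho(a)\le2\log_2a+2$.

**Theorem 4.1** *If $n/2<p\le n$, then $D(n,p)=1$. If $1\le p\le n/2$, then*

$$2+\rho(p,n-p)\ \le\ D(n,p)\ \le\ \sum_{i=1}^{\lfloor n/p\rfloor}\bigl(1+\rho(p,n-ip)\bigr).\tag{11}$$

*In particular, $D(n,p)=2+\rho(p,n-p)$ for $n/3<p\le n/2$.*

*Proof* The first claim is (5).

For the upper bound in (11), apply Lemma 4.2 to a space of multiplicity at least $p$. Then $e_i\ge p$ for all $i$, so $k\le\lfloor n/p\rfloor$. Part (iii) gives
$$\sum_{j>i}\dim Y_{ij}\le\rho(e_i,n-e_1-\dots-e_i)\le\rho(p,n-ip),$$
and the bound follows from part (i).

For the lower bound, let $Y$ be a space of conformal $(n-p)\times p$ matrices of dimension $\rho(p,n-p)$, and put

$$\mathcal L_Y=\left\{\begin{pmatrix}sI_p&B^T\\ B&tI_{n-p}\end{pmatrix}:\ s,t\in\mathbb R,\ B\in Y\right\}.\tag{12}$$

Consider a singular positive semidefinite member. If $t>0$, its Schur complement $sI-B^TB/t$ is scalar and singular, hence zero, and the kernel has dimension $p$. If $t=0$, then $B=0$, and the kernel has dimension at least $n-p\ge p$. Thus $\mu(\mathcal L_Y)\ge p$.

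Finally, for $n/3<p\le n/2$ the sum in (11) has two terms, and $\rho(p,n-2p)=0$. □

For even $n$ we obtain
$$D(n,n/2)=2+\rho(n/2)\le2\log_2n+2,$$
with equality when $n=16^s$, $s\ge1$. For example, in $\mathbb R^{16}$ a ten-dimensional space of shapes admits an exact S-lemma for eight ellipsoids, and no larger space does.

These examples lie outside the classes recalled in the introduction. For $n=16^s$ and $p=n/2$, the traceless matrices in (12) have a basis of $8s+1$ anticommuting symmetric involutions. The $2^{8s}=n^2$ products of subsets of $8s$ of them are mutually orthogonal, so they span $\mathbb R^{n\times n}$. Only scalar matrices therefore commute with $\mathcal L_Y$. This rules out a nontrivial Kronecker, complex or quaternionic structure.

### 4.3 Few constraints: optimality of the quaternions

For small $p$, the classical examples are much larger than (12). Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $d$. The Hermitian $k\times k$ matrices over $\mathbb F$ form a subspace of $\mathcal S^{dk}$ of dimension $k+d\binom k2$, and all their eigenvalue multiplicities are divisible by $d$.

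Take $q=\lceil p/d\rceil$ and $k=\lfloor n/(dq)\rfloor$. If $k\ge1$, map $A$ to $\operatorname{diag}(A,\dots,A,\theta(A)I)\in\mathcal S^n$, with $q$ copies of $A$, where $\theta(A)$ is the mean eigenvalue of $A$. The image has multiplicity at least $p$, and so

$$D(n,p)\ge k+d\binom k2.\tag{13}$$

When $p=d\in\{1,2,4\}$ divides $n$, this is an equality, by (11) and $\rho(a,b)\le b$.

For larger $p$ one might hope to improve on $d=4$, because a single block $Y_{ij}$ between spaces of dimension $p$ can have dimension $\rho(p)$. We will show that such blocks cannot be combined densely. The obstruction lives on the complete bipartite graph $K_{3,3}$.

**Lemma 4.3** *Assign to each oriented edge $uv$ of $K_{3,3}$ a five-dimensional space $\mathcal C_{uv}$ of conformal $e\times e$ matrices, with $\mathcal C_{vu}=\mathcal C_{uv}^T$. Then there are a cycle $u_1\dots u_\ell$ and a product $P\in\mathcal C_{u_1u_2}\mathcal C_{u_2u_3}\cdots\mathcal C_{u_\ell u_1}$ such that $P+P^T$ is not scalar.*

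*Proof* Suppose not, and let the two sides of the graph be $\{1,2,3\}$ and $\{4,5,6\}$. Replacing each $\mathcal C_{uv}$ by $O_u\mathcal C_{uv}O_v^T$, with orthogonal matrices $O_u$, conjugates every product around a cycle. We may therefore assume that the spaces on the spanning tree with edges $14,15,16,62,53$ contain $I$.

Let $a\in\mathcal C_{42}$, $b\in\mathcal C_{25}$ and $c\in\mathcal C_{34}$, and use $I$ on the tree edges. The cycles
$$1426,\quad1625,\quad1534,\quad1425,\quad162534,\quad153426,\quad4253$$
show, in this order, that
$$a,\quad b,\quad c,\quad ab,\quad bc,\quad ca,\quad abc$$
have scalar symmetric parts.

By the first three conditions, the traceless elements of $\mathcal C_{42}$, $\mathcal C_{25}$ and $\mathcal C_{34}$ are skew-symmetric. They form three spaces of dimension at least four. For any two such elements $x,y$, the matrix $xy+yx$ is scalar. This follows from (9) if they lie in the same space, and from the next three conditions otherwise. Taking traces, we see that orthogonal elements anticommute.

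Choose successively nonzero, mutually orthogonal, traceless elements $a\in\mathcal C_{42}$, $b\in\mathcal C_{25}$ and $c,c'\in\mathcal C_{34}$. Then $(abc)^T=-cba=abc$, so $abc$ is scalar by the last condition. It is also invertible. But $c'$ anticommutes with $abc$, which forces $c'=0$, a contradiction. □

We now return to the block form of Lemma 4.2. Fix a set $J$ of consecutive indices whose spaces $V_i$ all have the same dimension $e$, and identify these spaces with $\mathbb R^e$. Let $W$ be the sum of all the later spaces. For $i\in J$ let
$$Y_i=\bigoplus_{j>\max J}Y_{ij},$$
a space of conformal maps $\mathbb R^e\to W$.

**Lemma 4.4** *Choose $B_i\in Y_i$ for $i\in J$, and put $G_{ij}=B_i^TB_j$.*

*(i) Each $G_{ij}$ with $i\ne j$ is conformal.*

*(ii) Let $i_1,\dots,i_\ell\in J$ be distinct, with $\ell\ge3$. Suppose that $G_{ij}=0$ whenever $i,j$ are distinct members of this list that are not cyclically consecutive. Then $P=G_{i_1i_2}\cdots G_{i_\ell i_1}$ has a scalar symmetric part.*

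*Proof* Fix $i\in J$ and a nonempty set $J'\subseteq J\setminus\{i\}$. Let $C$ be the block column $(G_{ji})_{j\in J'}$. Let $Z$ be the block matrix $(G_{jl})_{j,l\in J'}$ with its diagonal blocks replaced by zero. For large $t$, put $s=\lambda_{\max}(C^T(tI-Z)^{-1}C)$. Then

$$N=\begin{pmatrix}sI&-C^T\\-C&tI-Z\end{pmatrix}$$

is positive semidefinite and singular.

Consider the members of $\mathcal G_{\min J}$ that equal $I$ on $W$ and whose only off-diagonal blocks are the $B_j$ with $j\in J'\cup\{i\}$ and their transposes. Each $B_j^TB_j$ is scalar. We can therefore choose the remaining diagonal blocks so that the Schur complement of $I_W$ is, up to ordering, $\operatorname{diag}(N,I)$.

Lemma 4.2(ii) now gives $\dim\ker N\ge e$, that is, $C^T(tI-Z)^{-1}C=sI$. Expanding in powers of $1/t$, we find that $C^TZ^mC$ is scalar for every $m\ge0$.

Part (i) is the case $J'=\{j\}$, $m=0$. For (ii), take $i=i_1$, $J'=\{i_2,\dots,i_\ell\}$ and $m=\ell-2$. Then $C^TZ^mC$ is a sum over the walks of length $\ell-2$ on the path $i_2\dots i_\ell$ that start and finish at endpoints. The two walks from one endpoint to the other contribute $P+P^T$. Every other walk is closed, so it can be reduced to the trivial walk by removing immediate reversals. Its contribution is scalar, because each $G_{jl}G_{lj}$ is scalar by (i). □

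**Lemma 4.5** *Let $g=|J|$, $b=\dim W$, $\rho=\rho(e)$ and $\kappa(e)=\min\{4,\rho(e)\}$. Then*

$$\sum_{i\in J}\dim Y_i\ \le\ \kappa(e)\frac{gb}{e}+b+O\!\left(\rho\,g^{2/3}\,\frac be+\rho\,g\sqrt{\frac be}\right).\tag{14}$$

*Proof* We may assume $b>0$. Put $r_i=\dim Y_i$ and $R=\sum_ir_i$. For matrices with $e$ columns write $|B|^2=\operatorname{Tr}(B^TB)/e$. Let $(B_{i\alpha})_\alpha$ be an orthonormal basis of $Y_i$, and define

$$T_i=\sum_\alpha B_{i\alpha}B_{i\alpha}^T,\qquad \tau_{ij}=\frac1e\operatorname{Tr}(T_iT_j)=\sum_{\alpha,\beta}|B_{j\beta}^TB_{i\alpha}|^2.$$

These quantities do not depend on the bases. Since $\operatorname{Tr}T_i=er_i$, the Cauchy–Schwarz inequality for the eigenvalues of $\sum_iT_i$ gives

$$eR^2\le b\sum_{i,j}\tau_{ij}.\tag{15}$$

**(basic estimates)** By (9), the vectors $(B_{i\alpha}v)_\alpha$ are orthonormal for every unit vector $v$. Summing Bessel's inequality over an orthonormal basis of $\mathbb R^e$ gives $T_i\preceq eI$. Hence $\tau_{ii}\le er_i$.

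For $i\ne j$ and $B\in Y_j$, consider the linear map
$$\Phi_B:Y_i\to\mathbb R^{e\times e},\qquad B'\mapsto B^TB'.$$
Its image consists of conformal matrices by Lemma 4.4(i), so its rank is at most $\rho$. If $|B|=1$, then $\Phi_B$ is a contraction, and the squared Hilbert–Schmidt norm of any restriction of it is at most the rank of that restriction. In particular,

$$\tau_{ij}\le\rho\min\{r_i,r_j\}\qquad(i\ne j).\tag{16}$$

**(heavy pairs)** Call a pair of distinct indices $\{i,j\}$ *heavy* if
$$\tau_{ij}>4\min\{r_i,r_j\}+96\rho^2.$$
Let $\{i,j\}$ be heavy with $r_j\le r_i$. Let $Y_i'\subseteq Y_i$ and $Y_j'\subseteq Y_j$ be subspaces of codimension at most $48\rho$. We claim that $\Phi_B|_{Y_i'}$ has rank at least five for some $B\in Y_j'$.

Otherwise, compute $\tau_{ij}$ in orthonormal bases adapted to these subspaces. The terms with both basis elements inside the subspaces contribute at most $4r_j$. There are at most $96\rho$ other basis elements, and the terms involving any one of them contribute at most $\rho$. This contradicts heaviness.

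**(the graph of heavy pairs contains no $K_{3,3}$)** Suppose that it does, and process the nine edges in turn. For an edge $\epsilon=\{u,v\}$ we choose subspaces $X_u^\epsilon\subseteq Y_u$ and $X_v^\epsilon\subseteq Y_v$, of dimensions one and five in some order, such that $\mathcal C_{uv}=(X_u^\epsilon)^TX_v^\epsilon$ has dimension five. We also require

$$(X_u^\epsilon)^TX_{u'}^{\epsilon'}=0\qquad\text{whenever }\epsilon\ne\epsilon'\text{ and }u\ne u'.\tag{17}$$

This is possible. The subspaces chosen for earlier edges have total dimension at most $8\cdot6=48$. By the rank bound for $\Phi_B$, condition (17) therefore restricts each of $Y_u$ and $Y_v$ to a subspace of codimension at most $48\rho$. The claim above then supplies $X_u^\epsilon$ and $X_v^\epsilon$.

Now take any cycle of $K_{3,3}$, and any element of $\mathcal C_{uv}$ on each of its edges $\epsilon=\{u,v\}$. Write this element as $(B_u^\epsilon)^TB_v^\epsilon$ with $B_u^\epsilon\in X_u^\epsilon$ and $B_v^\epsilon\in X_v^\epsilon$. Let $B_u$ be the sum of the $B_u^\epsilon$ over the two cycle edges at $u$. By (17), $B_u^TB_v$ is the chosen element on each cycle edge, and it is zero for all other pairs of distinct vertices of the cycle. By Lemma 4.4(ii), the product around the cycle has a scalar symmetric part. This contradicts Lemma 4.3.

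**(summation)** By the Kővári–Sós–Turán theorem [12], a graph on $s$ vertices without $K_{3,3}$ has $O(s^{5/3})$ edges. Apply this to the heavy pairs inside $J_t=\{i\in J:r_i\ge t\}$, for $t=1,2,\dots$. We get

$$\sum_{\{i,j\}\text{ heavy}}\min\{r_i,r_j\}=O\Big(\sum_{t\ge1}|J_t|^{5/3}\Big)=O(g^{2/3}R).$$

Every pair that is not heavy satisfies $\tau_{ij}\le\kappa(e)\min\{r_i,r_j\}+96\rho^2$, by its definition and (16). Using (16) for the heavy pairs, we deduce from (15) that

$$R^2\le\frac be\Big(e+\kappa(e)g+O(\rho g^{2/3})\Big)R+96\rho^2g^2\,\frac be.$$

For $\alpha,\beta\ge0$, the inequality $R^2\le\alpha R+\beta$ implies $R\le\alpha+\sqrt\beta$. This gives (14). □

It remains to sum this estimate over the whole block form.

**Theorem 4.2 (asymptotic optimality of the quaternionic class)** *Uniformly for $3\le p\le n$,*

$$D(n,p)=\frac{n^2}{8\lceil p/4\rceil^2}+O\!\left(n^{3/2}+(n/p)^{11/6}\log n\right).$$

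*In particular, $D(n,p)=(1+o(1))\,n^2/(8\lceil p/4\rceil^2)$ as $n\to\infty$ with $3\le p=o(n^{1/4})$.*

*Proof* Put $\hat p=4\lceil p/4\rceil$, so that the main term is $2n^2/\hat p^2$. The bound (13) with $d=4$ gives $D(n,p)\ge2n^2/\hat p^2-O(n)$.

For the upper bound we first note that

$$\kappa(e)/e^2\le4/\hat p^2\qquad\text{for all }e\ge p.\tag{18}$$

There are three cases, in which we use (10).

- If $4$ divides $e$, then $e\ge\hat p$.
- If $e$ is odd, then $\kappa(e)=1$ and $\hat p\le e+3\le2e$.
- If $e\equiv2\pmod4$, then $\kappa(e)=2$ and $e\ge6$, so $\hat p\le e+2\le\sqrt2\,e$.

Apply Lemma 4.2 to a shape space $\mathcal L$ with $\mu(\mathcal L)\ge p$, and put $m=n/p$. There are $k\le m$ spaces $V_i$. Split the indices belonging to each dimension $e$ into consecutive groups of size $\lceil\sqrt m\,\rceil$, with at most one smaller group left over. There are at most $\sqrt m$ full groups. There are at most $\sqrt{2n}$ leftover groups, because the distinct dimensions add up to at most $n$.

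If $i<j$ lie in the same group, then $\dim Y_{ij}\le\rho(e_i)=O(\log n)$. These blocks and the diagonal blocks contribute $O(m^{3/2}\log n)$ to $\dim\mathcal L$. All other blocks are counted by summing (14) over the groups.

Let $n_J=ge$ be the total dimension of the spaces in a group $J$. Then $b$ is the sum of the $n_{J'}$ over the later groups $J'$. By (18), the first terms in (14) add up to at most

$$\frac4{\hat p^2}\sum_{J\text{ before }J'}n_Jn_{J'}\le\frac{2n^2}{\hat p^2}.$$

The remaining terms are estimated as follows.

- The terms $b$ add up to $O(n^{3/2})$.
- The terms $\rho g\sqrt{b/e}$ add up to $O(m^{3/2}\log n)$, since $b/e\le m$.
- Over the full groups, the terms $\rho g^{2/3}b/e$ add up to $O(m^{1/2}\cdot m^{1/3}\cdot m\log n)=O(m^{11/6}\log n)$.
- Over the leftover groups, they add up to $O(m^{1/3}\log n\sum_{e\le n}n/e)=O(n^{4/3}\log^2n)$.

Together these prove the stated estimate. When $p=o(n^{1/4})$, both error terms are $o(n^2/p^2)$. □

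Theorems 4.1 and 4.2 establish (4). For $p$ between the order of $n^{1/4}$ and $n/3$ we have not determined $D(n,p)$. In that range, (11) places it within a factor $\lfloor n/p\rfloor$ of $2+\rho(p,n-p)$. The Hurwitz problem therefore governs the order of magnitude of $D(n,p)$ whenever $p\le n/2$ is proportional to $n$.
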